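# Combination Locks Are the Only Obstruction: A Dichotomy for Certified Learning with Partial Audits and Unknown Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An audit usually reveals only part of a hidden state. We determine when that part is enough to learn a decision process with unknown kernels. The learner knows a *skeleton*: which hidden transitions are possible, and which reports and audit replies can accompany each of them. All probabilities are unknown and may change at every step. We define the *lock number* $\ell$ of a skeleton and compute it in polynomial time. On every skeleton, certifying an $\varepsilon$-optimal policy with $A$ actions can require order $(A^\ell-1)/\varepsilon^2$ verified episodes. Conversely, for a bounded number of states, horizon $H$, and any finite set $\Theta$ of candidate worlds, $(AH)^{\mathrm{poly}(\ell+1)}\log|\Theta|/\varepsilon^2$ episodes suffice. No observability, separation, or coverage condition is needed. Each fixed labelled transition graph therefore has either polynomial or exponential cost in the horizon, and a single forbidden pattern decides which. For example, a bounded stack of hidden contexts is learnable without auditing any context, whereas a queue of capacity two is not.

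## 1 Introduction

Learning under partial observability is easy if training reveals the whole state, and can take exponentially many episodes if it reveals nothing. Practical audits lie in between. A coding agent works through nested subtasks, each with a hidden assumption, and its log shows only when subtasks open and close. A production line holds a few parts of unknown quality, and an inspector can test a part when it leaves. A patient's vital signs can be measured, but the subtype of the disease cannot.

Wang (2026) introduced a contract for such problems. The learner pays for episodes, audits, and verified outcomes, and must certify the regret of the policy it returns. That paper solves the asymptotic problem for finitely many known laws, and analyzes a class of hidden parities in which the only physical action comes last. Its main open problem is to handle unknown kernels, with a cost governed by a checkable quantity and a matching lower bound. We answer this for all classes described by their possible transitions and audit replies.

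**Locks and audits.** The classical hard instance is a combination lock. The hidden state runs along a good track. A wrong action moves it to a bad track that looks the same, and only the outcome tells the two apart. Audits must at least rule this out. It is much less clear that doing so is enough. Without locks, the state may still never be identified, exponentially many hidden paths may fit one transcript, and evidence about them may be arbitrarily weak. We prove that none of this causes exponential cost in the horizon.

**Contributions.**

1. *A checkable parameter* (§4). The lock number is the length of the longest lock that the skeleton permits. It is the value of a longest-path problem.
2. *A learner for every skeleton* (§5.1). For a bounded number of states and bounded lock number, its charge is polynomial in the horizon and the number of actions, with rate $\varepsilon^{-2}$.
3. *A dichotomy* (§5.2). Every skeleton has a lower bound exponential in its lock number. This gives an exact criterion for polynomial charge.
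4. *A one-sided replacement inequality* (§6). Any disagreement between two worlds survives, up to a bounded factor, when a long stretch of the policy is replaced by an exploration policy. Only one of the two worlds needs to be well explored.

**Results in brief.** Fix a finite graph whose edges are labelled by what the learner can see. Learning on it is exponentially hard exactly when two cycles read the same word, never meet, and are joined by a path reading that word. The polynomial side contains fully audited processes and latent MDPs. It also contains processes with unboundedly many hidden draws, such as stacks with unaudited contents and queues audited only on departure.

**Organization.** Section 2 discusses earlier work, and Sections 3 and 4 define the model and the lock number. Section 5 states the main results, Section 6 explains the upper bound, and Section 7 discusses its scope. The appendices contain the proofs.

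## 2 Related work

**Partial observability.** Exponential lower bounds for POMDPs go back to the lock construction of Krishnamurthy et al. (2016). Our lower bound embeds that construction in a given skeleton. Positive results assume revealing observations, decodability from a short window, or stable predictive states (Liu et al., 2022; Efroni et al., 2022; Chen et al., 2023). These are sufficient conditions, and our learnable classes need not satisfy them. The decision-estimation coefficient (Foster et al., 2021) describes learnability through a minimax problem, which must still be evaluated for each class.

**State information during training.** Lee et al. (2023) show that revealing all latent states in hindsight gives polynomial sample complexity. Guo et al. (2023) use repeated observations of each state. Shi et al. (2023) prove that partial state queries are insufficient in the worst case, and identify two tractable subclasses. We classify every exact audit, jointly with every set of known forbidden transitions.

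**Latent MDPs.** The closest result is that of Kwon et al. (2024), who learn mixtures of a constant number of MDPs in polynomially many episodes. We take three ideas from them: exploring with concatenated policies, eliminating mixture components one at a time, and measuring progress by the doubling of coverage. Their components are fixed for the whole episode. Ours can split and merge, and their arrangement depends on the transcript. On latent MDPs themselves their bound is sharper than ours. A cost exponential in the number of contexts is unavoidable (Kwon et al., 2021).

**Automata and linear algebra.** Weber and Seidl (1991) characterize infinite ambiguity of an automaton by two distinct useful states that have cycles and a connecting path on a common word. Our forbidden pattern also requires that the cycles never meet. This matters, because exponentially ambiguous skeletons can be learnable. Finding consecutive factors of equal rank is a familiar device for matrix products (Jacob, 1980), and we apply it to vertex connectivity. We also use barycentric spanners (Awerbuch and Kleinberg, 2008) and standard likelihood confidence sets (see Liu et al., 2022).

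## 3 Audited processes with unknown kernels

### 3.1 Skeletons and worlds

Fix a horizon $H\ge2$, a set of $A\ge2$ actions, and a finite set $\Sigma$ of *signals*. A signal consists of a free report together with the replies of all audits available at that step.

**Definition 1 (Skeleton and world).** A *skeleton* $\Gamma$ consists of finite state sets $Z_0,\dots,Z_{H-1}$ and edge sets $E_t\subseteq Z_{t-1}\times\Sigma\times Z_t$ for $1\le t<H$. Every state of $Z_t$ with $t\ge1$ is the head of an edge.

A *world on $\Gamma$* consists of an initial law $\nu$ on $Z_0$ and a kernel for each step $t\in[H]$. Given the state $z\in Z_{t-1}$ and the action, the kernel either draws an edge $(z,\sigma,z')\in E_t$, emitting $\sigma$ and moving to $z'$, or ends the episode with an outcome $Y\in\{0,1\}$. At step $H$ it ends the episode.

The skeleton records what is known in advance. If an audit reveals the event $\lambda(z')$, then an edge is present only when its signal contains that reply. If a hidden fact cannot change, then no edge changes it. Kernels may depend arbitrarily on the step and the action, and may give any edge probability zero.

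Put $S=1+\max_t|Z_t|$. The *width* $M$ is the smallest positive integer such that, in each $E_t$, the edges with a given signal have at most $M$ heads. Thus one signal leaves at most $M\le S$ possible states. A path *reads* the sequence of signals on its edges.

### 3.2 Evidence and certificates

We use the contract of Wang (2026). Reports and the end of an episode are visible for free. During training the learner may buy any audits at any step. Their replies arrive before its next action and do not affect the dynamics. It sees $Y$ only by buying a verification. An episode costs $c_0$ and a verification costs $c_v$. Let $\bar c$ bound the charge of a verified episode with all audits.

A deployed policy lies in $\Pi_B$. It remembers all its actions, reports, and purchased replies, and buys at most $B$ audits. Its utility is $Y$ minus its audit fees, which we assume total at most $1$. Regret is measured against the best policy in $\Pi_B$.

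The learner knows $\Gamma$ and a finite set $\Theta$ of worlds on $\Gamma$ that contains the truth. Remark 9 removes finiteness. The learner *certifies $(\varepsilon,\delta)$* if, in every world of $\Theta$, it almost surely stops with a policy $\hat\pi\in\Pi_B$ and a number $\widehat R\le\varepsilon$, and $\mathrm{Reg}(\hat\pi)\le\widehat R$ with probability at least $1-\delta$.

## 4 The lock number

**Definition 2 (Lock).** A *lock of length $n$* consists of times $s_0<\dots<s_n$ and two paths $\gamma,\beta$ from time $s_0$ to time $s_n$ such that:

1. $\gamma$ and $\beta$ read the same signals, and $\gamma_t\ne\beta_t$ for all $s_0\le t\le s_n$;
2. for each $i\in[n]$, some path from $\gamma_{s_{i-1}}$ at time $s_{i-1}$ to $\beta_{s_i}$ at time $s_i$ reads the same signals as $\gamma$ between those times.

The *lock number* $\ell=\ell(\Gamma)$ is the largest length of a lock, or $0$ if there is none.

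A finite labelled graph $(Z,E)$ generates a *stationary* skeleton for each horizon. Here $Z_0=Z$, the set $E_t$ contains the edges of $E$ leaving $Z_{t-1}$, and $Z_t$ is their set of heads. The kernels may still vary with time. A *cyclic lock* consists of states $p\ne q$ and three paths $p\to p$, $q\to q$, $p\to q$ that read the same nonempty word, with the first two never at the same state at the same time.

**Proposition 3 (Checking for locks).**

(i) The lock number is computable in time polynomial in the size of $\Gamma$.

(ii) Whether a labelled graph has a cyclic lock is decidable in polynomial time. If it has one, then $\ell\ge\lfloor(H-1)/S^3\rfloor$. Otherwise $\ell<S^2$ at every horizon.

In parts (ii) and (iii) of the next proposition, the state includes a visible component, which contains the current length of the stack or queue. Each signal gives that component before and after the step, and the operation performed. It may also contain an arbitrary report.

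**Proposition 4 (Examples).**

(i) (Unrestricted transitions.) Suppose all transitions and reports are allowed, and the audit reveals $\lambda(z')$. Then $\ell=0$ if $\lambda$ is injective, and $\ell=H-1$ otherwise.

(ii) (Stacks.) Suppose the hidden component is a bounded stack of labels, and each step pushes, pops, or leaves the stack unchanged. Then $\ell=0$, even if no label is ever audited.

(iii) (Queues.) For a first-in-first-out queue with capacity at least two and at least two unaudited labels, $\ell\ge\lfloor(H-1)/2\rfloor$. If each label is audited when it leaves, then $\ell=0$.

A latent MDP is the case of (ii) in which the stack never changes. In general, the operations, new labels, reports, and outcome may all depend on the entire hidden stack or queue.

## 5 Certified learning on an arbitrary skeleton

### 5.1 A learner that grows a library of policies

For the upper bound we give all episodes length $H$. Add an absorbing state $\bot$ to the layers $1,\dots,H-1$, and put $Z_H=\{\bot\}$. Ending the episode becomes an edge to $\bot$ with one of two new signals that records $Y$. A third new signal labels the edges from $\bot$ to itself.

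This changes neither $M$ nor $\ell$, since two paths meet as soon as they read a new signal. Each layer now has at most $S$ states. Actions after the end are fictitious and can be drawn after verification.

A *word* $w$ on an interval of steps $I=(s,t]$ lists an action and a signal for each step. Let $B^\theta(w)$ be the $Z_s\times Z_t$ matrix whose $(z,z')$ entry is the probability, starting at $z$ and playing the actions of $w$, of emitting its signals and arriving at $z'$.

A *policy on $I$* uses only actions and signals from within $I$. Write $\pi(w)$ for the product of its action probabilities along $w$. On the whole horizon, a trajectory $\tau$ has probability $\pi(\tau)p_\theta(\tau)$, where $p_\theta(\tau)=\nu^\theta B^\theta(\tau)\mathbf 1$. The total variation distance between two worlds under $\pi$ is

$$
d_\pi(\theta,\theta')=\frac12\sum_\tau\pi(\tau)|p_\theta(\tau)-p_{\theta'}(\tau)|
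=\sum_\tau\pi(\tau)\big(p_\theta(\tau)-p_{\theta'}(\tau)\big)_+ .\tag{1}
$$

A *concatenation* $\pi_1\cdots\pi_n$ runs policies on consecutive nonempty intervals that partition $[H]$. A *library* $\Psi$ is a finite set of interval policies that includes the uniformly random policy on every interval. Its members on $I$ form $\Psi_I$.

**Definition 5 (Patterns and covering).** A *pattern* on $I=(s,t]$ is a pair $P=(R,T)$ with $R\subseteq Z_s$, $|R|\le M$, $T\subseteq R\times Z_t$, and $|T|\le M^2$. A word *fits* $P$ if $T$ is exactly the set of pairs in $R\times Z_t$ joined by a skeleton path reading its signals. Put

$$
G^\theta(\pi,P)=\sum_{w\text{ fits }P}\pi(w)B^\theta(w).
$$

A policy $\pi$ on $I$ is *covered in $\theta$* if, for every pattern $P=(R,T)$ on $I$ and every $e\in T$,

$$
G^\theta(\pi,P)[e]\le2\max_{\psi\in\Psi_I}G^\theta(\psi,P)[e].
$$

A concatenation is covered in $\theta$ if all its pieces are.

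Each interval has at most $(S+1)^M(S^2+1)^{M^2}\le S^{5M^2}$ patterns, however many signals there are. Set

$$
L=8(\ell+1)M^4,\qquad k=L^M,\qquad K=A^{2k}H^{21k^2\ln S}.\tag{2}
$$

> **Algorithm 1 (Library learner).**
>
> **Input:** $\Gamma,\Theta,\varepsilon,\delta$. Put $\Lambda=\ln(|\Theta|/\delta)$, $b=\lceil256K^2\Lambda/\varepsilon^2\rceil$, and $n_{\max}=\lceil H^3M^2S^{5M^2}\log_2A\rceil$.
>
> 1. Let $\Psi$ consist of the uniform policies.
> 2. Repeat at most $n_{\max}+1$ times:
>    - Run each new concatenation of at most $2k$ members of $\Psi$ for $b$ episodes, buying all audits and verification.
>    - Let $\widehat\Theta$ be the worlds whose log-likelihood on all data is within $2\Lambda$ of the maximum.
>    - If some concatenation $\pi_1\cdots\pi_k$ of arbitrary policies is covered in no world of $\widehat\Theta$, add its pieces to $\Psi$. Otherwise leave the loop.
>
> **Output:** a policy optimal in $\Pi_B$ for any world of $\widehat\Theta$, and $\widehat R=\varepsilon$.

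Covering refers to hidden states, so the learner cannot measure it. However, a concatenation that is uncovered in every surviving world is uncovered in the true one.

**Theorem 6 (Upper bound on every skeleton).** There is an absolute constant $C$ with the following property. For every $\Gamma$, $\Theta$, $B$, $\varepsilon\in(0,1]$, and $\delta\in(0,\frac12]$, Algorithm 1 certifies $(\varepsilon,\delta)$ using at most

$$
N=A^{5k}\,H^{Ck^2\ln S}\;\frac{\ln(|\Theta|/\delta)}{\varepsilon^2},
\qquad k=\big(8(\ell+1)M^4\big)^M,
$$

episodes. Its charge is at most $\bar cN$.

### 5.2 A lower bound and the dichotomy

**Theorem 7 (Lower bound on every skeleton).** Let $\varepsilon\in(0,\frac1{16}]$ and $\delta\in(0,\frac14)$. Every skeleton with $\ell\ge1$ carries a set of $A^\ell+1$ worlds with the following property. Any learner that certifies $(\varepsilon,\delta)$ buys, in one of them, at least

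$$
\frac{(A^\ell-1)\ln(1/(4\delta))}{128\,\varepsilon^2}
$$

verifications in expectation. Each costs $c_0+c_v$ together with its episode. The bound holds for every $B$, even if audits are free.

Say that a family of skeletons has *polynomial cost* if, for every member, every number of actions, and every $\Theta$, certification is possible with $\mathrm{poly}(A,H,1/\varepsilon,\ln(|\Theta|/\delta))$ episodes.

**Corollary 8 (Dichotomy).**

(i) A family of skeletons with bounded $S$ has polynomial cost if and only if its lock numbers are bounded.

(ii) The stationary skeletons of a fixed labelled graph have polynomial cost if the graph has no cyclic lock. Otherwise they require $A^{\Omega(H)}$ verifications at $\varepsilon=\frac1{16}$ and $\delta=\frac18$, on classes with $\ln|\Theta|=O(H\ln A)$. The two cases can be distinguished in time polynomial in the size of the graph.

**Remark 9 (Unrestricted kernels).** The dichotomy also holds for the set of all worlds on $\Gamma$, with an additional polynomial dependence on $|\Sigma|$. Let $\Theta_n$ contain the worlds whose probabilities are multiples of $1/n$. Then $\ln|\Theta_n|=O(HS^2A|\Sigma|\ln(n+1))$. By rounding and stepwise coupling, every world is within distance $\zeta=(H+1)(S|\Sigma|+2)/n$ of some member of $\Theta_n$, under all policies.

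Run Algorithm 1 on $\Theta_n$ with $(\varepsilon/2,\delta/2)$, and report $\widehat R=\varepsilon$. Choose $n$ so that $N\zeta\le\delta/2$ and $4\zeta\le\varepsilon/2$. This is possible because $N$ grows only logarithmically in $n$. The first condition lets us couple the whole run to the rounded world, and the second bounds the change in regret.

**Remark 10 (A common skeleton is needed).** It is not enough for each world to have its own unknown lock-free skeleton. Let signals echo the actions, and let a deterministic hidden automaton compare them with a secret key. Each such automaton has lock number zero, yet the family is the classical lock.

## 6 Why concatenations of few policies suffice

The first lemma shows that a long transcript with no long lock contains a stretch that behaves like a finite mixture. Fix a partition of $[H]$ into $k$ intervals and write $\tau=\tau_1\cdots\tau_k$. For $j\ge2$, let $R_j$ be the set of heads of the edges carrying the last signal of $\tau_{j-1}$ at that step. Let $P_j=(R_j,T_j)$ be the pattern with this first component that $\tau_j$ fits.

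**Lemma 11 (Parallel tracks).** Suppose some path from time $0$ to time $H$ reads the signals of $\tau$. There are $r\in[M]$ and a set $\mathcal J\subseteq\{2,\dots,k\}$ of size $r(r+1)$ such that the following holds in every world.

In the product $\nu B(\tau_1)\cdots B(\tau_k)\mathbf 1$, replace the factor at each $j\in\mathcal J$ by a real matrix $D_j$ whose rows in $R_j$ vanish outside $T_j$. The result equals

$$
\sum_{m=1}^r\omega_m\prod_{j\in\mathcal J}x_{jm}^\top D_j\,y_{jm}.\tag{3}
$$

The numbers $\omega_m$ and vectors $x_{jm},y_{jm}$ are nonnegative, and $x_{jm}$ is supported on $R_j$. They depend on $\tau$ and the world, but not on the matrices $D_j$.

Using (3), we subtract multiples of library matrices so that all $r$ terms of one world vanish. A parity argument chooses the subtractions so that all $r$ terms of the other world remain nonnegative. This bounds the positive part of the difference, which suffices by (1).

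**Lemma 12 (One-sided replacement).** Suppose $\pi=\pi_1\cdots\pi_k$ is covered in $\theta$. For every world $\theta'$ on $\Gamma$ there is a concatenation $\pi'$, obtained by replacing at least one piece of $\pi$ by a library policy on the same interval, such that

$$
d_\pi(\theta,\theta')\le S^{5k}\,d_{\pi'}(\theta,\theta').
$$

Nothing is assumed about covering in $\theta'$. This is essential, because exponentially many alternatives could each need a different library. The loss also has no direct dependence on the horizon or the library size. We can therefore apply the lemma $O(k\ln H)$ times and pay only a power of $H$.

**Lemma 13 (Descent).** Let $\widehat\Theta$ be a set of worlds on $\Gamma$. Suppose that:

1. every concatenation of $k$ policies is covered in at least one world of $\widehat\Theta$;
2. any two worlds of $\widehat\Theta$ are within distance $\eta$ under every concatenation of at most $2k$ library policies.

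Then any two worlds of $\widehat\Theta$ are within distance $K\eta$ under every policy.

## 7 Discussion

**Summary.** For processes with boundedly many states and a known skeleton, audits suffice for polynomial certification exactly when they exclude long locks. They need not identify the state, even in hindsight.

**Application scenarios.** A proposed set of audits can be checked before any data are collected. Erase the other replies from the edge labels and apply Proposition 3. A cyclic lock exhibits the hidden behavior that those audits miss. For nested tasks with fixed hidden contexts, logging entries and exits already suffices. For a first-in-first-out pipeline, inspecting departures suffices.

**Future directions.** The criterion is exact, but the exponent in Theorem 6 is large, and we do not claim it is optimal. It must grow with the width, as latent MDPs show. For fixed width and lock number, our bound contains the factor $S^{O(\ln H)}$; we do not know whether a polynomial in $S$ and $H$ is possible. The learner is statistically efficient, but we give no efficient implementation. Finally, we allow several audits in one step. A classification under a per-step audit limit remains open.

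## Guide to the appendices

Appendix A proves Lemmas 11–13, each from the preceding one. Appendix B derives Theorem 6 from Lemma 13, and then proves the lower bound and the statements about locks.

## Appendix A. Proofs for Section 6

> **Roadmap.** Menger's theorem factors the matrices of a transcript through small vertex cuts. Few locks means that most transfers between these cuts are diagonal. Diagonal transfers permit a signed cancellation, and repeating the cancellation shortens the description of a distinguishing policy.

### A.1 Proof of Lemma 11 (parallel tracks)

The *trellis* of $\tau$ has vertices $(t,z)$ with $z\in Z_t$. It has an edge from $(t-1,z)$ to $(t,z')$ when $(z,\sigma_t,z')\in E_t$, where $\sigma_t$ is the signal of $\tau$ at step $t$. In a given world, weight each edge by its probability under the corresponding action of $\tau$. Entries of the matrices $B$ are then total weights of trellis paths.

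**A run of equal ranks.** A *window* is a union of consecutive intervals of the partition. Its *rank* is the maximum number of vertex-disjoint trellis paths from its first layer to its last. By Menger's theorem, this is also the minimum size of a vertex set meeting all such paths. Ranks lie in $[M]$, and a subwindow has rank at least that of the window.

Since $k=L^M$, repeated division into $L$ parts with equally many intervals gives a tree of windows of depth $M$. Some window in this tree has the same rank as all its children. Otherwise we could descend $M$ times, increasing the rank each time, and reach rank $M+1$. Fix such a window, with rank $r$ and children $W_1,\dots,W_L$.

Choose vertex-disjoint paths $\gamma^1,\dots,\gamma^r$ across it. In each $W_i$ choose a vertex cut $C_i$ of size $r$. Every $\gamma^m$ meets $C_i$, so it does so in exactly one vertex $v_{i,m}$, and these vertices exhaust $C_i$.

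**A run without crossings.** Call an even index $i\in[2,L-1]$ *crossed by $(m,m')$*, where $m\ne m'$, if there is a trellis path from $v_{i-1,m}$ to $v_{i+1,m'}$. Such a path lies within $W_{i-1}\cup W_i\cup W_{i+1}$.

Fix $(m,m')$ and a residue of $i$ modulo $4$. The corresponding crossings occupy disjoint time ranges. Extending them backward along $\gamma^m$ and forward along $\gamma^{m'}$ produces a lock with one stage per crossing. There are therefore at most $\ell$ of them. In total, at most $2\ell M^2$ even indices are crossed.

The number of even indices in $[2,L-1]$ is

$$
4(\ell+1)M^4-1\ge(2\ell M^2+1)\cdot2M^2 .
$$

Hence some $2M^2$ consecutive even indices are uncrossed. Keep the first $r(r+1)\le2M^2$ of them. Let $\mathcal J$ index the first partition interval in each of the corresponding windows.

**Factorization.** Split every path across an odd window $W_i$ at its first vertex in $C_i$. This writes the matrix of the window as

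$$
\sum_{m=1}^r\alpha_{i,m}\beta_{i,m}^\top .
$$

Here $\alpha_{i,m}(z)$ is the weight of the paths from $z$ in the first layer to $v_{i,m}$ that meet $C_i$ only at their last vertex. Similarly, $\beta_{i,m}(z')$ is the weight of all paths from $v_{i,m}$ to $z'$ in the last layer. Both vectors are nonnegative.

Consider a selected even window $W_i$, with first interval $j$. The vector $\beta_{i-1,m}$ is supported on $R_j$. This is clear for paths of positive length. For a path of length zero, it holds because $v_{i-1,m}$ has an incoming edge on $\gamma^m$.

Let $U_i$ be the matrix of the rest of $W_i$, or the identity if nothing remains. Suppose a term of

$$
\beta_{i-1,m}^\top D_jU_i\,\alpha_{i+1,m'}
$$

is nonzero. It uses an entry of $D_j$ in $T_j$, and every pair in $T_j$ is joined in the trellis. So there is a trellis path from $v_{i-1,m}$ to $v_{i+1,m'}$. As $i$ is uncrossed, $m=m'$.

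The transfer between successive odd windows of the run is thus diagonal. This proves (3) with $x_{jm}=\beta_{i-1,m}$ and $y_{jm}=U_i\alpha_{i+1,m}$. The number $\omega_m$ collects the nonnegative factors before the first and after the last of these transfers. ∎

### A.2 Proof of Lemma 12 (one-sided replacement)

Write $\Delta=p_\theta-p_{\theta'}$.

**Library matrices.** Fix an interval $j$ and a pattern $P=(R,T)$ on it. For each $e\in T$, let $\psi_{j,P,e}$ maximize $G^\theta(\psi,P)[e]$ among the library policies on that interval. Define

$$
Q_{j,P}=\sum_{e\in T}G^\theta(\psi_{j,P,e},P),\qquad
Q'_{j,P}=\sum_{e\in T}G^{\theta'}(\psi_{j,P,e},P).
$$

Both worlds respect the skeleton, so the rows in $R$ of both matrices vanish outside $T$. For a word $w$ on this interval put

$$
\rho_{j,P}(w)=\mathbf 1\{w\text{ fits }P\}\sum_{e\in T:\ Q_{j,P}[e]>0}\frac{B^\theta(w)[e]}{Q_{j,P}[e]} .
$$

Covering gives $G^\theta(\pi_j,P)[e]\le2Q_{j,P}[e]$ for $e\in T$. It follows that

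$$
\sum_w\pi_j(w)\rho_{j,P}(w)\le2M^2.\tag{4}
$$

Moreover, if $w$ fits $P$ and $\pi_j(w)>0$, then $B^\theta(w)[e]>0$ implies $Q_{j,P}[e]>0$ for $e\in T$. For such words,

$$
B^\theta(w)\le\rho_{j,P}(w)\,Q_{j,P}\quad\text{entrywise on the rows in }R.\tag{5}
$$

For $J\subseteq[k]$ and patterns $\mathbf P=(P_j)_{j\in J}$, replace the factors indexed by $J$ in $p_\theta(\tau)$ by $Q_{j,P_j}$, and those in $p_{\theta'}(\tau)$ by $Q'_{j,P_j}$. Denote the difference of the two products by $\Delta_{J,\mathbf P}(\tau_{-J})$. It depends only on the words outside $J$.

**A pointwise bound.** Fix $\tau$ with $\pi(\tau)p_\theta(\tau)>0$, and apply Lemma 11. For $j\in\mathcal J$ abbreviate

$$
X_j=B^\theta(\tau_j),\quad X'_j=B^{\theta'}(\tau_j),\quad Q_j=Q_{j,P_j},\quad Q'_j=Q'_{j,P_j}.
$$

Primes will also mark the quantities in (3) that belong to $\theta'$.

Split $\mathcal J$ into batches $\mathcal J_1,\dots,\mathcal J_r$, each of size $r+1$. For $j\in\mathcal J_m$ set

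$$
\lambda_j=\frac{x_{jm}^\top X_jy_{jm}}{x_{jm}^\top Q_jy_{jm}},\qquad\text{with }0/0=0.
$$

By (5), this is well defined, and

$$
0\le\lambda_j\le\rho_{j,P_j}(\tau_j),\qquad x_{jm}^\top(X_j-\lambda_jQ_j)y_{jm}=0.\tag{6}
$$

Let $\xi_j\in\mathbb F_2^r$ have a $1$ in coordinate $n$ exactly when

$$
x_{jn}'^{\top}(X'_j-\lambda_jQ'_j)\,y'_{jn}<0 .
$$

The $r+1$ vectors of a batch are linearly dependent over $\mathbb F_2$. Hence each $\mathcal J_m$ has a nonempty subset $J_m$ with $\sum_{j\in J_m}\xi_j=0$. Put $J^\star=\bigcup_mJ_m$.

For $j\in J^\star$ take $D_j=X_j-\lambda_jQ_j$ and $D'_j=X'_j-\lambda_jQ'_j$. For the other $j\in\mathcal J$ take $D_j=X_j$ and $D'_j=X'_j$. Let $F$ and $F'$ be the resulting values of (3) in the two worlds.

Since $J_m$ is nonempty, (6) makes the $m$th term of $F$ vanish. Thus $F=0$. Every term of $F'$ has an even number of negative factors, so $F'\ge0$. Expanding the matrix products multilinearly gives

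$$
0\ge F-F'=\Delta(\tau)+\sum_{\varnothing\ne J\subseteq J^\star}(-1)^{|J|}\Big(\prod_{j\in J}\lambda_j\Big)\Delta_{J,\mathbf P}(\tau_{-J}).
$$

The set $J^\star$ and the patterns depend on $\tau$. We remove this dependence by summing over all possibilities. By (6),

$$
\Delta(\tau)_+\le\sum_{\substack{J\subseteq[k]\\1\le|J|\le2M^2}}\ \sum_{\mathbf P}\ \Big(\prod_{j\in J}\rho_{j,P_j}(\tau_j)\Big)\big|\Delta_{J,\mathbf P}(\tau_{-J})\big|.\tag{7}
$$

This also holds when $p_\theta(\tau)=0$, since the left side is then zero.

**Summation.** Let $d^\star$ be the largest distance between $\theta$ and $\theta'$ under a concatenation obtained by replacing at least one piece of $\pi$ by a library policy. By definition,

$$
\Delta_{J,\mathbf P}(\tau_{-J})=\sum_{(e_j\in T_j)_{j\in J}}\ \sum_{(w_j\text{ fits }P_j)_{j\in J}}\Big(\prod_{j\in J}\psi_{j,P_j,e_j}(w_j)\Big)\Delta(w_J,\tau_{-J}).
$$

Each choice of $(e_j)$ specifies one such concatenation. The triangle inequality therefore gives

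$$
\sum_{\tau_{-J}}\Big(\prod_{j\notin J}\pi_j(\tau_j)\Big)\big|\Delta_{J,\mathbf P}(\tau_{-J})\big|\le2M^{2|J|}d^\star.\tag{8}
$$

Multiply (7) by $\pi(\tau)=\prod_j\pi_j(\tau_j)$ and sum over $\tau$. Using (1), (4), (8), and the count of patterns,

$$
d_\pi(\theta,\theta')\le2d^\star\sum_{i=1}^{2M^2}\big(2kM^4S^{5M^2}\big)^i\le4\big(2kM^4S^{5M^2}\big)^{2M^2}d^\star .
$$

Since $k\ge8M^4$, we have $2kM^4\le k^2$, $4M^2\log_2k\le2k$, and $10M^4\le2k$. The coefficient is at most $4\cdot2^{2k}S^{2k}\le S^{5k}$, because $S\ge2$. ∎

### A.3 Proof of Lemma 13 (descent)

A *plan* is a collection of disjoint intervals, each assigned a library policy. The remaining steps are *free*. The *items* of a plan are its intervals and its free steps, and its *size* is the number of items. A policy *follows* the plan if it runs the assigned policy on each interval. At free steps it may use the entire history. Every policy follows the empty plan, which has size $H$.

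**Removing memory at a boundary.** Suppose $\pi$ follows a plan, and let $s$ be a boundary between items. For two worlds $\theta_1,\theta_2$, a prefix $h$ ending at $s$, and a suffix $w$,

$$
p_{\theta_1}(hw)-p_{\theta_2}(hw)=\langle u(h),v(w)\rangle,
$$

where

$$
u(h)=\big(\nu^{\theta_1}B^{\theta_1}(h),\,-\nu^{\theta_2}B^{\theta_2}(h)\big),\qquad
v(w)=\big(B^{\theta_1}(w)\mathbf 1,\,B^{\theta_2}(w)\mathbf 1\big).
$$

These vectors have dimension at most $2S$. For a suffix policy $\phi$, write $\|u\|_\phi=\sum_w\phi(w)|\langle u,v(w)\rangle|$.

Consider the finite set of vectors $\sum_w\phi(w)\chi(w)v(w)$, where $\phi$ is a continuation of $\pi$ after some prefix and $\chi$ takes values $\pm1$. Choose from this set a basis of its span with the largest absolute determinant. By Cramer's rule, every vector in the set has coordinates in $[-1,1]$ in this basis.

Let $\phi_1,\dots,\phi_n$, with $n\le2S$, be the continuations that give the basis. If the span is zero, take any single continuation. Choosing $\chi(w)$ to be the sign of $\langle u,v(w)\rangle$ shows that

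$$
\|u\|_\phi\le\sum_{i=1}^n\|u\|_{\phi_i}
$$

for every $u$ and every continuation $\phi$. Sum this over prefixes with weights $\pi(h)$. For some $i$, the policy that runs $\pi$ up to time $s$ and then always runs $\phi_i$ retains at least a $1/(2S)$ fraction of $d_\pi(\theta_1,\theta_2)$.

This policy still follows the plan. If $\pi$ already forgot its history at some later boundary, so does the new policy, because $\phi_i$ is a continuation of $\pi$.

**One round.** Suppose two worlds $\theta_1,\theta_2\in\widehat\Theta$ have distance $d$ under a policy following a plan of size $n\ge2k$. Divide the items into $k$ consecutive groups, each with at least $\lfloor n/k\rfloor$ items. Remove memory at the group boundaries, from last to first. This gives a concatenation $\pi=\pi_1\cdots\pi_k$ that follows the plan and satisfies

$$
d_\pi(\theta_1,\theta_2)\ge d/(2S)^{k-1}.
$$

By the first hypothesis, $\pi$ is covered in some $\theta\in\widehat\Theta$. By the triangle inequality, one of $\theta_1,\theta_2$ is at least half this distance from $\theta$. Apply Lemma 12 to $\theta$ and that world. We obtain two worlds of $\widehat\Theta$ and a policy $\pi'$ under which their distance is at least

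$$
\frac{d}{2(2S)^{k-1}S^{5k}}\ge\frac d{S^{7k}}.
$$

The policy $\pi'$ follows the plan in which each replaced group becomes a single item. The size drops by at least $\lfloor n/k\rfloor-1\ge n/(3k)$.

**Conclusion.** Start with any two worlds of $\widehat\Theta$, any policy, and the empty plan. Let $d$ be their distance. Repeat until the size is below $2k$. If $j\ge1$ rounds occur, then $2k\le He^{-(j-1)/(3k)}$, and so $j\le3k\ln H$.

Finally, make all free actions uniformly random. There are fewer than $2k$ of them, so by (1) this loses at most a factor $A^{2k}$. The result is a concatenation of at most $2k$ library policies. By the second hypothesis,

$$
d\le A^{2k}S^{21k^2\ln H}\eta=K\eta .\qquad∎
$$

## Appendix B. Proofs for Sections 4 and 5

> **Roadmap.** A likelihood supermartingale keeps the true world among the survivors. Every addition to the library then doubles one of finitely many quantities, so the algorithm reaches the hypotheses of Lemma 13. The lower bound turns a lock into a bandit problem. The last two subsections are combinatorial.

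### B.1 Proof of Theorem 6 (upper bound)

**Confidence sets.** Let $\theta^\star$ be the true world, and let $\mathcal L_n(\theta)$ be the log-likelihood of the first $n$ episodes. If episode $i$ uses the policy $\pi^i$, put

$$
h_i^2(\theta)=\sum_\tau\pi^i(\tau)\Big(\sqrt{p_\theta(\tau)}-\sqrt{p_{\theta^\star}(\tau)}\Big)^2 .
$$

The conditional mean of $\sqrt{p_\theta/p_{\theta^\star}}$ in that episode is $1-h_i^2(\theta)/2\le e^{-h_i^2(\theta)/2}$. Hence

$$
\exp\Big(\tfrac12\big(\mathcal L_n(\theta)-\mathcal L_n(\theta^\star)\big)+\tfrac12\sum_{i\le n}h_i^2(\theta)\Big)
$$

is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $|\Theta|/\delta$ with probability at most $\delta/|\Theta|$. Thus, with probability at least $1-\delta$, for all $n$ and all $\theta\in\Theta$,

$$
\sum_{i\le n}h_i^2(\theta)\le\mathcal L_n(\theta^\star)-\mathcal L_n(\theta)+2\Lambda .
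$$

Work on this event. The true world always belongs to $\widehat\Theta$, and every survivor has $\sum_ih_i^2(\theta)\le4\Lambda$. Cauchy–Schwarz gives $d_{\pi^i}(\theta,\theta^\star)\le h_i(\theta)$. Each exploration policy is run $b$ times, so under it any two survivors are within distance

$$
2\sqrt{4\Lambda/b}\le\frac{\varepsilon}{4K}.\tag{9}
$$

**Termination.** For each interval $I$, pattern $P=(R,T)$, and entry $e\in T$, consider

$$
g(I,P,e)=\max_{\psi\in\Psi_I}G^{\theta^\star}(\psi,P)[e].
$$

Initially this is the value for the uniform policy. Every policy gives each word at most $A^H$ times its uniform weight. So $g$ remains zero if it starts at zero, and otherwise grows by a total factor of at most $A^H$.

Each added concatenation is uncovered in $\theta^\star$, and therefore more than doubles at least one of these quantities. There are at most $H^2M^2S^{5M^2}$ of them, and each can double at most $H\log_2A$ times. Hence there are at most $n_{\max}$ additions, and the algorithm leaves the loop through its test.

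**Soundness.** At that point, the test and (9) supply the two hypotheses of Lemma 13 with $\eta=\varepsilon/(4K)$. All survivors are therefore within distance $\varepsilon/4$ under every policy.

A deterministic policy in $\Pi_B$ chooses its actions and audits as functions of earlier actions and signals. Its utility is a function of the complete trajectory, with values in $[-1,1]$. Its values in two surviving worlds thus differ by at most $\varepsilon/2$. The same holds for randomized policies, which are mixtures of deterministic ones. A policy optimal for a survivor consequently has true regret at most $\varepsilon$.

**Charge.** On every run, exploration uses a library of size at most $H^2+kn_{\max}$. The number of episodes is at most

$$
2(H^2+kn_{\max})^{2k}\,b .
$$

We have $(\log_2A)^{2k}\le(2A)^k$, $M^4\le k$, and $H,S\ge2$. The factor multiplying $b$ is therefore at most $A^kH^{O(k^2\ln S)}$. Also $b=O(A^{4k}H^{42k^2\ln S}\Lambda/\varepsilon^2)$. Their product has the stated form. ∎

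### B.2 Proof of Theorem 7 (lower bound)

Take a lock of length $\ell$, with tracks $\gamma,\beta$. Shorten its $i$th crossing so that it starts at its last vertex on $\gamma$, at a time $u_i$, and ends at its first later vertex on $\beta$. Its interior then avoids both tracks. Different crossings use disjoint sets of steps. Since every state after time $0$ has an incoming edge, some path from $Z_0$ leads to $\gamma_{s_0}$.

For a key $x\in[A]^\ell$, define the world $\theta_x$ as follows. It follows this initial path and then $\gamma$. If it is on $\gamma$ at time $u_i$ and the next action differs from $x_i$, it takes the $i$th crossing and then stays on $\beta$. The action after time $s_\ell$ ends the episode, with

$$
\Pr(Y=1)=\tfrac12+4\varepsilon\,\mathbf 1\{\text{the state is }\gamma_{s_\ell}\}.
$$

All unspecified states end the episode. Let $\theta_0$ use the transitions of any one key, with a fair outcome on both tracks.

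Every episode has the same signals and length in all these worlds. In $\theta_x$, the outcome is biased exactly when the actions at steps $u_1+1,\dots,u_\ell+1$ spell $x$. A policy with regret at most $\varepsilon$ in $\theta_x$ must spell $x$ with probability at least $3/4$. Its action law is the same in all the worlds, so it is $\varepsilon$-optimal for at most one key.

Let $\mathcal E_x$ be the event that the output is $\varepsilon$-optimal in $\theta_x$. These events are disjoint. Hence $\Pr_{\theta_0}(\mathcal E_x)\le\frac12$ for at least $A^\ell-1$ keys, whereas $\Pr_{\theta_x}(\mathcal E_x)\ge1-\delta$.

Let $N_x$ count the verified episodes that spell $x$. Only these episodes distinguish $\theta_0$ from $\theta_x$. Each contributes KL divergence $-\frac12\ln(1-64\varepsilon^2)\le64\varepsilon^2$.

The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) states that the expected total divergence up to an almost surely finite stopping time is at least the binary divergence $\mathrm{kl}$ between the two probabilities of any event determined by that time. For each of the keys above, it gives

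$$
64\varepsilon^2\,\mathbb E_{\theta_0}N_x\ge\mathrm{kl}\big(\Pr\nolimits_{\theta_0}(\mathcal E_x),\Pr\nolimits_{\theta_x}(\mathcal E_x)\big)\ge\tfrac12\ln\tfrac1\delta-\ln2 .
$$

Summing over these keys proves the theorem. ∎

### B.3 Proofs of Proposition 3 and Corollary 8 (the dichotomy)

*Proposition 3(i).* Form a graph with vertices $(t;x,y,z)$, where $x,y,z\in Z_t$ and $x\ne z$. Add an edge of weight $0$ whenever all three states can advance one step on a common signal. Add an edge of weight $1$ from $(t;x,z,z)$ to $(t;x,x,z)$.

The outer coordinates trace the two tracks and the middle coordinate traces the current crossing. An edge of weight $1$ completes one crossing and begins the next. So $\ell$ is the maximum weight of a path that starts at a vertex $(t;x,x,z)$, or $0$ if there is no such vertex. The graph is acyclic and has at most $HS^3$ vertices, so dynamic programming computes this weight.

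*Proposition 3(ii).* Drop the time index and the edges of weight $1$. A cyclic lock is then exactly a path from $(p,p,q)$ to $(p,q,q)$, for some $p\ne q$. This is a reachability test. If such a path exists, a shortest one has at most $S^3$ edges. Repeating its word, tracks, and crossing from time $0$ gives $\ell\ge\lfloor(H-1)/S^3\rfloor$.

Conversely, suppose a lock has length at least $S^2$. The pairs $(\gamma_{s_i},\beta_{s_i})$ then agree at two indices $i<j$. Between these times the tracks are cycles that never meet. The first crossing after $s_i$, followed by $\beta$, completes a cyclic lock.

*Corollary 8.* If $S$ and $\ell$ are bounded, then so is $k$, and Theorem 6 gives polynomial cost. Suppose instead that $\ell$ is unbounded. Given a proposed polynomial, choose a skeleton whose lock number exceeds its degree, and let $A\to\infty$. Theorem 7 contradicts the proposed bound, because its class has $\ln|\Theta|=O(\ell\ln A)$. Part (ii) follows from the two theorems and Proposition 3(ii). ∎

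### B.4 Proof of Proposition 4 (examples)

(i) If $\lambda$ is injective, paths with equal signals meet after one step. Otherwise take $p\ne q$ with $\lambda(p)=\lambda(q)$. The constant paths at $p$ and $q$, with the edge $p\to q$ at every step, form a lock of length $H-1$.

(ii) Suppose there were a lock of length one. Its tracks and crossing share their visible components at all times. Let $h$ be the least stack height between its two endpoints. The bottom $h$ labels remain unchanged along all three paths. The crossing starts on $\gamma$ and ends on $\beta$, so the two tracks have the same bottom $h$ labels. They therefore meet when the height is $h$, a contradiction.

(iii) Start with one item and alternate arrivals and departures. Let one track use only label $0$ and the other only label $1$. They never meet, and $(0)\to(0,1)\to(1)$ is a crossing every two steps.

If departures are audited, the new state and the signal determine the previous state. A crossing that ends on $\beta$ must then lie on $\beta$ throughout, so it cannot start on $\gamma$. ∎
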